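# Adjusted Scores Can Require Exponentially Small Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gissler, Saremi and Bach adjust the score of discrete Langevin algorithms so that they discretize a continuous-time dynamics preserving the target. Under a Dobrushin-type condition, they show that a polynomially small step-size then gives a small error. We study what the adjustment achieves without that condition. We first construct Ising models with bounded couplings on $\{-1,1\}^d$ on which the original Stein score has error $O(dh)$ at step-size $h\leqslant 1/d$, while the adjusted Gibbs score has total variation error close to one down to $h=e^{-c\sqrt d}$. We then show that, on general smooth targets, no coordinatewise adjustment helps. One sequence of targets forces $h\leqslant e^{-cd}$ on all such samplers in the small step-size regime, even with several stages per iteration and scores that depend on $h$. This rate is optimal up to the constant $c$.

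## 1 Introduction

Discrete Langevin algorithms update all coordinates of a binary vector at once, using a score function. Examples are the DULA of Zhang et al. (2022) and the two-stage DUPS of Bach and Saremi (2025). Without a Metropolis step, their invariant distribution $\hat p$ differs from the target $p$.

Gissler et al. (2026) choose the score by looking at the limit of small step-size $h=e^{-2/\eta}$. Their *Gibbs score* turns DULA into a discretization of Glauber dynamics, and their *Glauber score* plays a similar role for DUPS. They prove that the Wasserstein error of the former is at most $4dh$ when $dh\leqslant1$ and $4d\beta_2\leqslant1$, where $\beta_2$ measures the smoothness of $\log p$. This condition excludes multimodal targets. Yet the adjusted scores are also accurate in their multimodal experiments, which suggests the following question:

> *Without Dobrushin's condition, does an adjusted score make the error small at a polynomially small step-size? Is it at least as good as the score it replaces?*

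**Contributions.** Both answers are negative.

In Section 2, we define a class of samplers that contains these algorithms. We show that $h\leqslant3^{-d}$ is always sufficient when the score is bounded.

In Section 3, we prove that the Gibbs score can be exponentially worse than the Stein score on Ising models (Theorem 1). The discretization gives each ferromagnetic block of spins its own effective temperature. Two blocks then form a heat engine, and a train of gears multiplies its force.

In Section 4, we prove that the free-energy error of every sampler in the class has a second-order term of a fixed sign (Proposition 3). We use it to build one smooth target on which all of them fail (Theorem 2).

Error bounds for perturbed Gibbs samplers typically assume weak dependence (De Sa et al., 2016; Lin et al., 2026) or use an explicit reversible measure (Dai Pra et al., 2012; Zhang et al., 2022). For general chains, the sensitivity to relative perturbations is at most of the order of the number of states (O'Cinneide, 1993). The closest work to our lower bounds is that of Owen and Horowitz (2021), who attain exponential sensitivity on the hypercube by designing nonequilibrium rates. Here only the target can be designed, and the algorithm dictates the perturbation. We know of no earlier result showing that a discrete Langevin algorithm needs a superpolynomially small step-size on targets with bounded couplings or bounded score.

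## 2 Score-based samplers and their invariant distributions

Let $p$ be positive on $\mathcal X=\{-1,1\}^d$. We write $\ell$ for the Hamming distance, $\mathcal W$ for the associated Wasserstein distance, $\sigma$ for the sigmoid, and $x^i$ for $x$ with coordinate $i$ flipped. The Glauber score $\delta\log p$ is determined by
$$\theta_i(x):=\log p(x^i)-\log p(x)=-2x_i\,\delta\log p(x)_i .$$
As in Gissler et al. (2026), we set
$$\beta_1=\max_x\|\delta\log p(x)\|_\infty,\qquad \beta_2=\max_{x\neq y}\frac{\|\delta\log p(x)-\delta\log p(y)\|_\infty}{\|x-y\|_1}.$$

**Definition.** A *score-based sampler* with $K$ stages is given by functions $g_1,\dots,g_K$ that are positive and real-analytic near $\mathbb R\times\{0\}$. At stage $l$ of an iteration, each coordinate $i$ of the current state $x$ is flipped independently with probability $h\,g_l(\theta_i(x),h)$. We require that $g(\theta)=\sum_lg_l(\theta,0)$ satisfy
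$$g(\theta)=e^\theta g(-\theta).\tag{1}$$

Condition (1) is the local balance of Zanella (2020). It says that the limiting jump process, with rates $g(\theta_i(x))$, is reversible for $p$. The three algorithms of interest have $g_l=\gamma_l/(1+h\gamma_l)$, with:

- $\gamma_1=\sigma(\theta)$ for DULA with the Gibbs score;
- $\gamma_1=e^{\theta/2}$ for DULA with the Glauber score;
- $\gamma_1=1$ and $\gamma_2=e^\theta$ for DUPS with the Glauber score.

Our first bound needs no mixing assumption (see proof in Appendix A). Let $\mathrm{orb}(p)$ be the number of orbits of $\mathcal X$ under the symmetries of the hypercube that preserve $p$.

**Proposition 1.** *Fix a score-based sampler and $B>0$. There are $C,c_0>0$ such that, if $\beta_1\leqslant B$ and $h\leqslant c_0/d$, then*
$$\max_x\left|\log\frac{\hat p(x)}{p(x)}\right|\leqslant C\,dh\,\mathrm{orb}(p)\leqslant C\,d\,2^dh .$$

For exchangeable targets with bounded score, such as the mixture tested by Gissler et al. (2026), the error is therefore $O(d^2h)$, however slowly the chain mixes. Slow mixing alone does not produce a large error.

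Both lower bounds are assembled from *blocks*. A block is a target on $n$ spins whose log-density $U(r)$ depends only on the *level* $r$, the number of spins that differ from a reference configuration. We normalize $U(0)=0$ and call $\theta_r=U(r+1)-U(r)$ the *slopes*. Under a score-based sampler, the level is a Markov chain. With $\hat\pi$ its invariant law, we set
$$F(\theta)=\log\big(\hat\pi(n)/\hat\pi(0)\big).$$
An exact sampler would give $F(\theta)=\sum_r\theta_r$.

## 3 Effect of the score adjustment on Ising models

Consider $p(x)\propto\exp(\frac12x^\top Jx+f^\top x)$, with $J$ positive semidefinite and $|J_{ij}|\leqslant B$. The Stein score is $Jx+f$. With this score DULA is reversible for an explicit measure (Dai Pra et al., 2012; Zhang et al., 2022), which gives the following bound (see proof in Appendix C.1).

**Proposition 2.** *For every such model and every $h$, DULA with the Stein or the Glauber score satisfies $\|\hat p-p\|_{\rm TV}\leqslant(1+e^Bh)^d-1$.*

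The Gibbs score has no comparable guarantee.

**Theorem 1 (Failure of the Gibbs score).** *There are absolute constants $B,c>0$ such that, for all large $d$, there is an Ising model with $J\succeq0$ and $|J_{ij}|\leqslant B$ for which DULA with the Gibbs score satisfies*
$$\|\hat p-p\|_{\rm TV}\geqslant1-e^{-c\sqrt d}\qquad\text{for every }h\in\big[e^{-c\sqrt d},\,c/\sqrt d\big].$$

The proof is in Appendix C. It starts from a Curie–Weiss block, with slopes $\theta_r=\kappa(r+\frac12-\frac n2)+\varphi$, for which
$$F=n\varphi\left(1+h\,\frac{1-e^{-\kappa}}{2\kappa}\right)+O(nh+n^3h^2).\tag{2}$$
The block thus responds to the field $\varphi$ as if its temperature depended on $\kappa$. As in the ratchet of Feynman et al. (1963), two blocks with different $\kappa$ can turn a rotor. We couple of order $\sqrt d$ rotors so that each turns twice as fast as the next. The first one then makes exponentially many turns before the last one reaches a stop, and each turn multiplies the invariant weight by $e^{\Theta(n^2h)}$.

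Driving a long reversible computation by a weak force goes back to Bennett (1982). Local constraints whose solution graphs have exponential diameter appear in Gopalan et al. (2009).

## 4 A lower bound for all adjusted scores

Theorem 1 leaves open whether a better score, or a composition of several stages, would work for all smooth targets. The next result shows that one part of the error survives all such choices (see proof in Appendix D.1).

**Proposition 3 (Second-order barrier).** *Fix a score-based sampler with $K$ stages and $b>0$. There is a constant $\Gamma\geqslant g(0)^2/(24K^2)$ with the following property. Suppose that $20\leqslant m\leqslant n-20$, that $|\theta_r|\leqslant b$ for all $r$, and that $|\theta_r|\leqslant1/n$ for $|r-m|\leqslant16$. Then, for $nh$ small enough,*
$$\frac{\partial^2F}{\partial\theta_m\,\partial\theta_{m+2}}=\Gamma h^2\,n(n-2m-3)+O(nh^2+n^3h^3).$$

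The constant $\Gamma$ is the squared error of a quadrature rule whose nodes are the times at which the score is evaluated. This is reminiscent of the order barrier for splitting methods with positive coefficients (Blanes and Casas, 2005). Since $\Gamma$ has the same sign for all samplers, one target can exploit it for all of them (see proof in Appendix D.2).

**Theorem 2 (Failure of every score).** *There are absolute constants $B,c>0$ and targets $p_d$ on $\{-1,1\}^d$, with $\beta_1\leqslant B$ and $d\beta_2\leqslant B$, with the following property. For every score-based sampler, there is $c_0>0$ such that, for all large $d$,*
$$\|\hat p-p_d\|_{\rm TV}\geqslant1-e^{-cd}\quad\text{and}\quad\mathcal W(\hat p,p_d)\geqslant cd\qquad\text{for every }h\in\big[e^{-cd},\,c_0/d\big].$$

By Proposition 1, the error vanishes uniformly on this class of targets when $h\leqslant3^{-d}$. The parameter $\eta$ below which convergence sets in is therefore exactly of order $1/d$. In particular, the conditions $4d\beta_2\leqslant1$ for DULA and $8d\beta_2\leqslant1$ for DUPS in Gissler et al. (2026) cannot be relaxed to $d\beta_2\leqslant B$, even at the price of polynomial factors.

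## 5 Conclusion

Having the right continuous-time limit does not control the invariant distribution at polynomially small step-sizes. On Ising models, the Stein score is protected by exact reversibility, which the Gibbs adjustment gives up.

Our results concern invariant distributions of slowly mixing chains, not short runs, and they do not affect Metropolis-adjusted algorithms. The model of Theorem 1 has $\beta_1$ of order $\sqrt d$, and we do not know whether bounded $\beta_1$ suffices there. The smallest admissible $B$ in Theorem 2 is also open.

## A Comparison lemmas and proof of Proposition 1

For a chain $P$ with invariant measure $\mu$, the *flux* from $x$ to $y$ is $\mu(x)P(x,y)$. The total flux out of any set equals the total flux into it. The *trace* of a chain on a set $Z$ is the chain observed at its visits to $Z$. It leaves the restriction of $\mu$ to $Z$ invariant.

**Lemma 1.** *Let $P$ be a chain on a finite set $Z$, with an invariant measure $\omega$ of mass at most $1$. Let $\pi>0$ and $P^0\geqslant0$ be such that the conductance $c(x,y)=\pi(x)P^0(x,y)$ is symmetric. Suppose that $\epsilon|Z|\leqslant1/10$ and*
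$$|P(x,y)-P^0(x,y)|\leqslant\epsilon P^0(x,y)+\lambda\qquad\text{for all }x\neq y.$$
*If $x$ is joined to $y$ by a path whose conductances are all at least $\alpha\pi(x)$, then*
$$\omega(x)\leqslant2\pi(x)/\pi(y)+2|Z|^2\lambda/\alpha .$$

*Proof.* Let $u=\omega/\pi$. We may assume $u(x)>u(y)$. Let $a>a'$ be consecutive values of $u$ in $[u(y),u(x)]$, and let $c_A$ be the total conductance across the boundary of $A=\{u\geqslant a\}$. Flux balance gives
$$(1-\epsilon)\,a\,c_A\leqslant(1+\epsilon)\,a'c_A+|Z|\lambda.$$
The path crosses this boundary, so $c_A\geqslant\alpha\pi(x)$. We iterate over at most $|Z|$ values and use $(\frac{1+\epsilon}{1-\epsilon})^{|Z|}\leqslant2$. ∎

The second lemma is a standard path argument (see Fill, 1991).

**Lemma 2.** *Let $P$ be irreducible on $\Omega$, with $P(x,x)\geqslant1/2$ and invariant law $\mu$. Call a path from $x$ good if all its fluxes are at least $a\mu(x)$.*

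*(i) If a good path joins $x$ to $y$, the chain started at $x$ visits $y$ before returning with probability at least $a/(2|\Omega|)$.*

*(ii) If good paths join all states to a set $G$, then from any start the chain avoids $G$ at times $1,\dots,T$ with probability at most $\mu_{\min}^{-1/2}\exp(-a(T-1)/(4|\Omega|^2))$.*

*Proof.* Let $\mathcal E(f)=\langle f,(I-P)f\rangle_\mu=\frac12\sum\mu(x)P(x,y)(f(x)-f(y))^2$. For (i), let $f$ be the probability of hitting $x$ before $y$. The required probability is $\mathcal E(f)/\mu(x)$, and we apply Cauchy–Schwarz along the path.

For (ii), Cauchy–Schwarz gives $\|f\|^2\leqslant2|\Omega|^2\mathcal E(f)/a$ when $f$ vanishes on $G$. Laziness gives $\|Pf\|^2\leqslant\|f\|^2-\mathcal E(f)$. Hence the chain killed on $G$ has squared operator norm at most $1-a/(2|\Omega|^2)$. ∎

**Proof of Proposition 1.** The kernel of the sampler satisfies $t(x^i|x)=hg(\theta_i(x))(1+O(dh))$ and $t(y|x)\leqslant(Ch)^{\ell(x,y)}$. For $A\subset\mathcal X$, let $c_A$ be the sum of $p(x)g(\theta_i(x))$ over the boundary edges $\{x,x^i\}$. By (1), this does not depend on the orientation of the edges.

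Join two points at distance $k$ by flipping coordinates in increasing order. An edge lies on at most $2d^{k-1}$ such paths, and $p$ varies by a factor at most $e^{2Bk}$ along each. Summing over $k\geqslant2$, we find that both $\sum_{x\in A,y\notin A}p(x)t(y|x)$ and $\sum_{x\in A,y\notin A}p(y)t(x|y)$ equal $hc_A(1+O(dh))$.

Now take for $A$ a superlevel set of $u=\hat p/p$. Flux balance shows that consecutive values of $u$ have ratio $1+O(dh)$. There are at most $\mathrm{orb}(p)$ values, and $\min u\leqslant1\leqslant\max u$. ∎

## B The invariant law of a block

Let $P$ be the chain of levels, $\pi(r)\propto\binom nre^{U(r)}$, and $\varepsilon=nh$. We consider two cases:

- **(I)** any score-based sampler, with $|\theta_r|\leqslant b$;
- **(II)** DULA with the Gibbs score, with $\theta_r$ nondecreasing.

Constants depend on the sampler and on $b$ in case (I), and are absolute in case (II). Define
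$$\zeta_r=\log\frac{\hat\pi(r+1)\,\pi(r)}{\hat\pi(r)\,\pi(r+1)},\qquad A_r(i,j)=\frac{\pi(i)P(i,j)}{h\,\pi(r)(n-r)g(\theta_r)} .$$

**Lemma 3.** *For $\varepsilon$ small enough, $\zeta_r=O(\varepsilon)$ and*
$$\zeta_r=\sum_{i\leqslant r<j,\ j-i\leqslant2}\big(A_r(i,j)-A_r(j,i)\big)+O(\varepsilon^2).\tag{3}$$
*The flux from $r$ to $r+1$, the flux from $r+1$ to $r$, and the total flux out of $\{0,\dots,r\}$ all equal $h\hat\pi(r)(n-r)g(\theta_r)(1+O(\varepsilon))$.*

*Proof.* By (1), $A_r(r,r+1)$ and $A_r(r+1,r)$ are $1+O(\varepsilon)$. We claim that
$$A_r(i,j),\ A_r(j,i)\leqslant C(C\varepsilon)^{j-i-1}\qquad\text{for }i\leqslant r<j.\tag{4}$$
A move from $i$ to $j$ flips some set of $j-i$ spins upwards, and
$$\binom ni\binom{n-i}{j-i}=\binom nj\binom j{j-i}\leqslant n^{j-i-1}\binom nr(n-r).$$
In case (I), a union bound gives (4). In case (II), we also use $\sigma(\theta_i)^{j-i}\leqslant e^{\theta_i+\dots+\theta_{r-1}}\sigma(\theta_r)$, which follows from monotonicity. Downward moves are symmetric.

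Invariance is equivalent to flux balance for all sets $\{0,\dots,r\}$, that is, to
$$\zeta_r=\log\sum_{i\leqslant r<j}A_r(i,j)e^{-\zeta_i-\dots-\zeta_{r-1}}-\log\sum_{i\leqslant r<j}A_r(j,i)e^{\zeta_{r+1}+\dots+\zeta_{j-1}}.\tag{5}$$
The terms with $j-i=1$ do not involve $\zeta$. By (4), the right-hand side is $O(\varepsilon)$ and $O(\varepsilon)$-Lipschitz on $\{\|\zeta\|_\infty\leqslant1\}$. Its fixed point defines an invariant law, which must be $\hat\pi$. All claims now follow from (4) and (5). ∎

## C Proofs for Section 3

### C.1 Proof of Proposition 2

The score is $s(x)=J'x+f$, where $J'$ is either $J$ or $J$ with its diagonal removed. The kernel is proportional to $h^{\ell(x,y)}e^{s(x)^\top(y-x)/2}$, and
$$p(x)\,e^{s(x)^\top(y-x)/2}=\sqrt{p(x)p(y)}\;e^{-(y-x)^\top J'(y-x)/4}\leqslant\sqrt{p(x)p(y)}\;e^{B\ell(x,y)}.$$
The middle term is symmetric. Hence $\hat p\propto p+\nu$, where $\nu(x)=\sum_{y\neq x}h^{\ell(x,y)}p(x)e^{s(x)^\top(y-x)/2}$. Applying Cauchy–Schwarz for each set of flipped coordinates, we see that $\nu$ has mass at most $(1+e^Bh)^d-1$. ∎

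### C.2 A Curie–Weiss block

Take $\theta_r=\kappa(r+\frac12-\frac n2)+\varphi$, with $\kappa\geqslant1$ fixed and $|\varphi|\leqslant\kappa n/4$. Then $U(r)=-\kappa r(n-r)/2+\varphi r$. Let $\alpha_\kappa(\varphi)$ be the probability that DULA with the Gibbs score, started at level $0$, visits $n$ before returning.

**Lemma 4.** *There are absolute constants $C\geqslant2$ and $\varepsilon_0>0$ such that the following holds for $e^{-n}\leqslant h\leqslant\varepsilon_0/n$ and large $n$.*

*(a) Formula (2) holds, with an implied constant depending on $\kappa$. If $\varphi=0$, then $F=0$.*

*(b) An excursion from $0$ reaches $[j,n]$ with probability at most $\exp(n+\min_{r\leqslant j}U(r))$. Moreover, $\alpha_\kappa(\varphi)\geqslant\exp(-Cn+\min U)$.*

*(c) From any level, the chain visits $\{0,n\}$ at a positive time at most $T_1=\lceil e^{Cn}\rceil$, except with probability $e^{-n^3}$.*

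*Proof.* (a) The case $\varphi=0$ follows by symmetry. In general, $F=n\varphi+\sum_r\zeta_r$, and we use (3).

Let $\nu_r=(n-r)\sigma(\theta_r)+r\sigma(-\theta_{r-1})$. Up to $O(\varepsilon^2)$, the pair $(r,r+1)$ contributes $h(\nu_{r+1}-\nu_r)$, which telescopes to $O(nh)$. Let $r_*=n/2-\varphi/\kappa$. Up to $O(\varepsilon^2)$, the pair $(r,r+2)$ contributes
$$\frac h2(n-r-1)\Big[\sigma(\theta_r)-\sigma(\theta_{r+1})\frac{\sigma(-\theta_{r+1})}{\sigma(-\theta_r)}\Big]=\frac h2(n-r-1)\Big[(1-e^{-\kappa})\mathbf 1_{r>r_*}+O(e^{-|r-r_*|})\Big].$$
By reflection, the pair $(r-1,r+1)$ contributes $-\frac h2r\big[(1-e^{-\kappa})\mathbf 1_{r<r_*}+O(e^{-|r-r_*|})\big]$. Therefore
$$\sum_r\zeta_r=\frac h4(1-e^{-\kappa})\big[(n-r_*)^2-r_*^2\big]+O(nh+n\varepsilon^2),$$
and the bracket equals $2n\varphi/\kappa$.

(b) By Lemma 3, $\hat\pi(r)/\hat\pi(0)=\binom nre^{U(r)+O(\varepsilon n)}$. The expected number of exits from $\{0,\dots,r-1\}$ in one excursion is the flux out of this set divided by $\hat\pi(0)$. Since $\sigma(\theta)\leqslant e^\theta$, it is at most $e^{n+U(r)}$.

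In the other direction, the fluxes between $r$ and $r+1$ are at least $\hat\pi(0)e^{-2n}\min(e^{U(r)},e^{U(r+1)})$. Lemma 2(i) gives the lower bound.

(c) By convexity, $U$ is nondecreasing along the path from any level to one of the two ends. Lemma 2(ii) applies with $a=e^{-3n}$. ∎

### C.3 Proof of Theorem 1

It suffices to treat $d=10R^2$, since we can add independent uniform spins. Let $n=2R$, and let $2^{-R/4}\leqslant h\leqslant\varepsilon_1/n$. We choose the absolute constant $\kappa$ large, then $\varepsilon_1$ small, then $R$ large.

**The gears.** Take bits $z_{k,v}\in\{0,1\}$ for $1\leqslant k\leqslant R$ and $v\in\mathbb Z_5$, and fix $z_{R+1,v}=\mathbf 1_{v=0}$. Rotor $k$ occupies the sites $I_k=\{v:z_{k,v}=1\}$. A state is *valid* if:

- each $I_k$ has the form $\{v\}$ or $\{v,v+1\}$;
- $v-2v'\in\{-1,0,1\}$ for all $v\in I_k$ and $v'\in I_{k+1}$.

Let $Z$ be the set of valid states, and define
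$$H(z)=\frac14z_{1,0}z_{1,1}+\sum_{k=1}^R\Big[1-\sum_vz_{k,v}+\sum_{\{v,v'\}}z_{k,v}z_{k,v'}+\sum_vz_{k,v}z_{k,v+2}+\sum_{v-2v'=\pm2}z_{k,v}z_{k+1,v'}\Big],$$
where $\{v,v'\}$ ranges over pairs of distinct sites. The first three terms in the bracket sum to $(|I_k|-1)(|I_k|-2)/2$. Hence $H\geqslant1$ off $Z$, and $H=\frac14\mathbf 1_{I_1=\{0,1\}}$ on $Z$. The polynomial $H$ is multilinear and quadratic. On $[0,1]^{5R}$, it satisfies $|\partial_aH|\leqslant12$ and $\sum_b|\partial_a\partial_bH|\leqslant12$.

A valid state lifts uniquely to sets $\tilde I_k\subset\mathbb Z$ that satisfy the same constraints, with $\tilde I_{R+1}=\{0\}$. Indeed, if $\tilde I_{k+1}=\{v\}$, there are five choices of $\tilde I_k$ inside $\{2v-1,2v,2v+1\}$. If $\tilde I_{k+1}=\{v,v+1\}$, then $\tilde I_k=\{2v+1\}$, because five consecutive integers are distinct modulo $5$. Thus $|Z|\leqslant5^R$, and a one-bit move inside $Z$ changes the lift of the moving rotor only.

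Let $\xi_k$ be the midpoint of $\tilde I_k$, and let $o_k=\xi_k-2\xi_{k+1}\in\{0,\pm\frac12,\pm1\}$. Then $\xi_1=\sum_k2^{k-1}o_k$. Let $w_*$ be the state in which every $o_k$ equals $1$.

Every valid state is joined to $w_*$ by the following *forward path*. If some rotor occupies two sites, the lowest such rotor drops its rear site. Otherwise, the lowest rotor with $o_k<1$ extends forward. These moves preserve validity, increase $\sum_k\xi_k$, and never decrease $\xi_1$. Each of them has an endpoint at which $H=0$.

**The Ising model.** Replace each bit $a=(k,v)$ by a block of $n$ spins with sum $M_a$, and let $z_a(x)=\frac12+\frac{M_a}{2n}$. Define
$$p(x)\propto\exp\Big(\sum_a\frac{\kappa_a}8M_a^2-n^2H(z(x))\Big),$$
where $\kappa_{(1,1)}=\kappa+1$ and $\kappa_a=\kappa$ otherwise. The entries of $J$ are $\kappa_a/4$ inside block $a$, and $-\partial_a\partial_bH/4$ between blocks $a$ and $b$. They are bounded, and $J\succeq0$ because the matrix of these block values is diagonally dominant.

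A configuration is *aligned* if all its blocks are constant. We identify it with its vector of bits. If $w$ is an aligned configuration nearest to $x$, then $p(x)\leqslant p(w)e^{-(\kappa/4-12)n\ell(x,w)}$. Hence $p$ is within $e^{-n}$ in total variation of the uniform law on $Z_0=\{w\in Z:H(w)=0\}$.

Let $A$ be the set of valid states with $o_k\neq1$ for some $k>R/2$. The number of valid completions below a rotor occupying one site does not depend on that site. Comparing the choices $o_k\in\{-1,0,1\}$ for $k>R/2$ gives $|Z\setminus A|\leqslant3^{-R/2}|Z|$. Since $|Z_0|\geqslant|Z|/2$,
$$p(A)\geqslant1-2\cdot3^{-R/2}-e^{-n}.\tag{6}$$

**Transitions between aligned states.** Start the sampler at $w\in Z$. Call a spin an *error* if it differs from its value in $w$, and let $r_a$ be the number of errors in block $a$. Let $w^a$ be $w$ with block $a$ flipped. Block $a$ moves as in Appendix C.2, with a field $\varphi_a(x)$ determined by the other blocks, and
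$$\varphi_a(w)=-n\big(H(w^a)-H(w)\big),\qquad|\varphi_a(x)|\leqslant12n,\qquad|\varphi_a(x)-\varphi_a(w)|\leqslant12\max_{b\neq a}r_b .$$
Write $\alpha_a(w)=\alpha_{\kappa_a}(\varphi_a(w))$.

The probability that a spin is an error after one step increases with the field and with the set of errors in its block. We realize each update by comparing this probability with an independent uniform variable. Then $r_b\leqslant\bar r_b$ at all times, where $\bar r_b$ is the block chain with constant field $12n$, driven by the same variables. The chains $\bar r_b$ are independent.

Let $T=2n^3T_1$. By Lemma 4(b),
$$\mathbb P\Big(\max_{t\leqslant T}\bar r_b\geqslant j\Big)\leqslant e^{-0.11\kappa nj}\quad(1\leqslant j\leqslant n),\qquad\mathbb P\Big(\max_{t\leqslant T}\bar r_b\geqslant0.4n\Big)\leqslant e^{-0.11\kappa n^2}.\tag{7}$$
In particular, two of these chains reach $0.4n$ by time $T$ with probability at most $e^{-0.21\kappa n^2}$. This also bounds the probability of visiting, by time $T$, an aligned state that differs from $w$ in several blocks.

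We next bound the time needed to reach an aligned state. Fix $a$, and consider a window of length $2T_1$ at whose start $\bar r_b<0.4n$ for all $b\neq a$. At these levels, a spin becomes an error with probability at most $e^{-0.09\kappa n}$ per step, and an error heals with probability at least $h/3$. So with probability at least $1/2$, the blocks $b\neq a$ have no errors throughout the second half of the window. By Lemma 4(c), an aligned state is then visited in the window with overall probability at least $1/4$.

There are $n^3$ windows. Taking a union bound over $a$, an aligned state is visited at a time in $[1,T]$, except with probability $2e^{-0.21\kappa n^2}$.

Finally, let $Y=\max_{b\neq a,\,t\leqslant T}\bar r_b$. It is independent of the variables that drive block $a$. On $\{Y=0\}$, which has probability at least $1-e^{-2n}$, block $a$ follows the chain with constant field $\varphi_a(w)$. On $\{Y=j\}$, it is dominated by the chain with constant field $\varphi_a(w)+12j$. By Lemma 4(b) and (7), the probability that $Y\geqslant1$ and that block $a$ reaches level $n$ by time $T$ is at most
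$$\sum_{j\geqslant1}5R\,e^{-0.11\kappa nj}\cdot T\,e^{(C+1)n+12nj}\,\alpha_a(w)\leqslant e^{-2n}\alpha_a(w).$$

Altogether, the next aligned state is $w^a$ with probability $\alpha_a(w)$, up to an error $e^{-n}\alpha_a(w)+e^{-0.2\kappa n^2}$. It differs from $w$ in several blocks with probability at most $e^{-0.2\kappa n^2}$.

**Amplification.** We apply Lemma 1 to the trace on $Z$, with $P^0(w,w^a)=\alpha_a(w)$ when both states are valid and $P^0=0$ otherwise. If $w^a$ is not valid, then $\varphi_a(w)\leqslant-3n/4$, so $U(n/2)\leqslant-(\kappa+3)n^2/8$. By Lemma 4(b), we may take
$$\epsilon=e^{-n},\qquad\lambda=e^{-\kappa n^2/8-0.37n^2}.$$
Note that $\epsilon|Z|\leqslant(5e^{-2})^R$.

The ratio $\alpha_a(w)/\alpha_a(w^a)$ is $e^F$ for the corresponding block. Inside $Z$, the field and $F$ vanish, except for two moves of the first rotor and their reverses:

- $\{0\}\to\{0,1\}$, which has parameters $\kappa+1$ and $\varphi=-n/4$;
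- $\{0,1\}\to\{1\}$, which has parameters $\kappa$ and $\varphi=n/4$.

Hence $P^0$ is reversible for a weight $\pi_*$ that depends only on $\xi_1$. One turn multiplies $\pi_*$ by $e^\Delta$, where by (2)
$$\Delta=\frac{n^2h}8\left(\frac{1-e^{-\kappa}}\kappa-\frac{1-e^{-\kappa-1}}{\kappa+1}\right)+O(nh+n^3h^2)\geqslant c'n^2h$$
for an absolute $c'>0$.

Each edge of the forward path from $w$ has an endpoint with $H=0$, whose weight is at least $\pi_*(w)$. From that endpoint the field is $0$ or $-n/4$, so
$$\min U\geqslant-\frac{(\kappa+2)n^2}8-\frac{n^2}{32\kappa}.$$
Lemma 1 thus applies with $\alpha=e^{-\kappa n^2/8-0.26n^2}$.

For $w\in A$, the forward path contains at least $2^{R/2}/20-1$ complete turns. Therefore
$$\hat p(A)\leqslant5^R\big(2\exp(-2^{R/4})+e^{-0.1n^2}\big).$$
Together with (6), this proves the theorem. ∎

## D Proofs for Section 4

### D.1 Proof of Proposition 3

**Reduction to $\theta=0$.** Write $P(i,j)$ as a sum over histories of flips, and bound each term in absolute value. The estimates of Appendix B then remain valid for complex $|\varepsilon|\leqslant\varepsilon_0$ and for slopes in a fixed complex neighborhood of $[-b,b]$. The fixed point of (5) is therefore holomorphic and bounded, uniformly in $n$. Expand it as $\zeta_r=\sum_{k\geqslant1}\varepsilon^k\zeta_{r,k}(\theta)$.

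For $k\geqslant1$, the coefficient of $\varepsilon^k$ in a term $A_r(i,j)$ of (5) involves histories with at most $k+1$ flips. It vanishes unless $|j-i|\leqslant k+1$, and it depends only on slopes within distance $4k$ of $r$. By induction in (5), $\zeta_{r,k}$ also depends only on slopes within distance $4k$ of $r$. By Cauchy's estimates, the orders $k\geqslant3$ contribute
$$\sum_{k\geqslant3}O\big(k(\varepsilon/\varepsilon_0)^k\big)=O(\varepsilon^3)$$
to $\partial_m\partial_{m+2}F$.

At order one, each term of (3) involves either $(\theta_{r-1},\theta_r)$ or $(\theta_r,\theta_{r+1})$. Indeed, it comes from two flips in the same direction, or from one flip between $r$ and $r+1$ with one first-order correction. So this order contributes exactly zero.

At order two, the contribution is $\varepsilon^2$ times a Lipschitz function of the slopes within distance $16$ of $m$. Hence
$$\partial_m\partial_{m+2}F(\theta)=\partial_m\partial_{m+2}F(0)+O(\varepsilon^2/n+\varepsilon^3).$$

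**Computation at $\theta=0$.** Let
$$Lf(r)=(n-r)\big(f(r+1)-f(r)\big)+r\big(f(r-1)-f(r)\big).$$
This operator is self-adjoint for $\pi_0=\mathrm{Bin}(n,\frac12)$. At $\theta=0$, stage $l$ has kernel $P_l=e^{\tau_lL}$, where $e^{-2\tau_l}=1-2hg_l(0,h)$. Put
$$\tau=\sum_l\tau_l,\qquad\rho_l=\frac h\tau e^{2\tau_l}\partial_\theta g_l(0,h),\qquad v_m=\mathbf 1_{r>m},\qquad\Sigma_mf=f(m)+f(m+1).$$
Differentiating in the individual flip probabilities gives, with $\tilde f=P_lf$,
$$\partial_mP_lf(r)=\tau\rho_l\big(\tilde f(m+1)-\tilde f(m)\big)\big[(n-m)\mathbf 1_{r=m}+(m+1)\mathbf 1_{r=m+1}\big].$$
The adjoint is $(\partial_mP_l)^*\phi=-\tau\rho_l(\Sigma_m\phi)P_lLv_m$. Also, $\partial_m\partial_{m+2}P_l=0$, since no row of $P_l$ depends on both slopes.

Let $\phi_l$ be the density with respect to $\pi_0$ of the stationary law entering stage $l$. Then $\phi_{l+1}=P_l^*\phi_l$ with cyclic indices, and $F=\log\phi_1(n)-\log\phi_1(0)$. The derivatives of $\phi_l$ have mean zero and solve cyclic recursions of the form
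$$\psi_{l+1}=e^{\tau_lL}(\psi_l-\tau\rho_lLf_l).$$
For $\psi_l=\partial_m\phi_l$, we have $f_l=2v_m$. For $\psi_l=\partial_m\partial_{m+2}\phi_l$, we have
$$f_l=(\Sigma_m\partial_{m+2}\phi_l)\,v_m+(\Sigma_{m+2}\partial_m\phi_l)\,v_{m+2}.$$

Let $a_{kl}=(\tau_k+\dots+\tau_{l-1})/\tau\in(0,1]$, with the sum taken cyclically. The Bernoulli polynomials satisfy $xe^{ax}/(e^x-1)=\sum_jB_j(a)x^j/j!$. So the solution of the recursion is
$$\psi_l=\sum_k\rho_kG_{kl}f_k,\qquad G_{kl}f=-\pi_0(f)+\sum_{j\geqslant0}\frac{B_j(a_{kl})}{j!}(\tau L)^jf .$$
The terms $j\geqslant3$ are $O(\varepsilon^3)$ in supremum norm. For $j=1,2$, the functions $L^jv_m$ and $L^jv_{m+2}$ vanish at $0$ and $n$.

We have $\partial_m\partial_{m+2}F(0)=[\partial_m\partial_{m+2}\phi_1-\partial_m\phi_1\,\partial_{m+2}\phi_1]_0^n$. With $\rho=\sum_l\rho_l$, this equals
$$2\sum_{k,l}\rho_k\rho_l\big(\Sigma_mG_{kl}v_{m+2}+\Sigma_{m+2}G_{kl}v_m\big)-4\rho^2\big(1-\pi_0(v_m)-\pi_0(v_{m+2})\big)+O(\varepsilon^3).$$
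The terms $j=0$, together with the centering, cancel the second expression. The terms $j=1$ vanish, because $Lv_m$ is supported on $\{m,m+1\}$. For $j=2$,
$$\Sigma_mL^2v_{m+2}+\Sigma_{m+2}L^2v_m=(n-m-1)(n-m-2)-(m+1)(m+2)=n(n-2m-3).$$
This proves the expansion, with $\Gamma=g(0)^2\lim_{h\to0}\sum_{k,l}\rho_k\rho_lB_2(a_{kl})$.

**Sign of $\Gamma$.** Let $t_l=(\tau_1+\dots+\tau_{l-1})/\tau$, and write $\{\cdot\}$ for the fractional part. Then
$$\sum_{k,l}\rho_k\rho_lB_2(a_{kl})=2\int_0^1\Big(\sum_l\rho_l\big(\{t-t_l\}-\tfrac12\big)\Big)^2dt .$$
The function being squared is affine with slope $\rho$ on each of $K$ intervals. The right-hand side is thus at least $\rho^2/(6K^2)$. Finally, $\rho\to g'(0)/g(0)$, which equals $1/2$ by (1). ∎

### D.2 Proof of Theorem 2

Let $n=100\lfloor d/25600\rfloor$ and $N=2^n$, and let $2^{-n/4}\leqslant h\leqslant c_0/d$. Below, $C$ denotes absolute constants, and $b$ is an absolute constant much larger than them. Only the choice of $c_0$ and the lower bound on $d$ depend on the sampler.

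**The track.** There are $2^n$ words in $\{-1,1\}^{64n}$ with consecutive distances equal to $n$ and all pairwise distances at least $n$. To extend such a sequence, flip a uniformly random set of $n$ coordinates of the last word. The result is at distance less than $n$ from a given earlier word only if this set meets a fixed set of size at most $2n$ in at least $n/2$ points. This has probability at most $4^n64^{-n/2}=2^{-n}$, so a valid extension exists.

Take four disjoint registers of $64n$ coordinates, and advance them in turn along this sequence. This gives points $w_0,\dots,w_N\in\mathcal X$. Let $D_k$ be the set of $n$ coordinates where $w_k$ and $w_{k+1}$ differ. Let $Q_k$ be the subcube spanned by these two points, with $Q_{-1}=\{w_0\}$ and $Q_N=\{w_N\}$. Then
$$D_k\cap D_{k+1}=\emptyset,\qquad\ell(Q_j,Q_k)\geqslant2n\quad\text{for }|j-k|\geqslant3.\tag{8}$$
The second property holds because two registers are fixed on both subcubes and hold different words on them. Conditions below that involve $D_{-1}$ or $D_N$ are void.

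**The cells.** Let $u(0)=0$ and $u(r)=u(n-r)$. Let $u'$ equal $b$ on $[0,0.45n]$, decrease linearly to $0$ at $0.47n$, and vanish on $[0.47n,0.5n]$. Then $\max u=0.46bn$.

Let $\vartheta$ be the vector of slopes of $-u$, let $m=0.49n$, and let $\mathbf e_r$ be the unit vectors. For $k\equiv0,1,2\pmod3$ respectively, *cell* $k$ is the block with slopes
$$\vartheta+\frac{\mathbf e_m+\mathbf e_{m+2}}n,\qquad\vartheta-\frac{\mathbf e_{n-1-m}}n,\qquad\vartheta-\frac{\mathbf e_{n-3-m}}n .$$
Let $F_k$ be its value of $F$. By Lemma 3, $|F_k|\leqslant n$.

The last two cells are the reflections of $\vartheta+\mathbf e_m/n$ and $\vartheta+\mathbf e_{m+2}/n$. Reflection changes the sign of $F$, and $F(\vartheta)=0$. Thus $F_0+F_1+F_2$ is a mixed second difference of $F$. Proposition 3 gives
$$\Delta:=F_0+F_1+F_2\geqslant\Gamma h^2/100 .\tag{9}$$

**The target.** Let $u_k$ be minus the log-density of cell $k$, normalized by $u_0(0)=0$ and $u_{k+1}(0)=u_k(n)$. The perturbations cancel over each period, so $|u_k-u|\leqslant2/n$.

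Let $r_k(x)$ count the coordinates of $D_k$ where $x$ differs from $w_k$, and let $s_k(x)=\ell(x,Q_k)$. Define
$$E_k=u_k(r_k)+b\,s_k,\qquad\Lambda_k=u_k(0)+b\,\ell(\cdot,w_k),\qquad V=\min_{0\leqslant k<N}E_k .$$
We always have $E_k\leqslant\min(\Lambda_k,\Lambda_{k+1})$. Moreover, $E_k=\Lambda_k$ if $r_k\leqslant0.45n$, and $E_k=\Lambda_{k+1}$ if $r_k\geqslant0.55n$.

Let $\chi(y)=y$ for $y\leqslant0.75bn$, and let $\chi'$ decrease linearly to $0$ at $0.77bn$ and vanish afterwards. The target is $p_d\propto e^{-E}$, with $E=\chi(V)$.

**Lemma 5.** *(a) If $s_k(x)\leqslant0.4n$, then $V(x)=E_k(x)$.*

*(b) If $\ell(x,w_k)\leqslant0.9n$, and $x$ differs from $w_k$ in at most $0.45n$ coordinates of each of $D_{k-1}$ and $D_k$, then $V(x)=\Lambda_k(x)$.*

*Proof.* We claim that $r_k\leqslant0.45n$ and $s_{k-1}\leqslant n$ imply $E_j\geqslant\min(\Lambda_k,0.95bn)$ for all $j\geqslant k$. For $j=k$ we have $E_k=\Lambda_k$. For $j\geqslant k+2$, (8) gives $s_j\geqslant n$. For $j=k+1$, there are three cases:

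- If $r_{k+1}\leqslant0.45n$, then $E_{k+1}=\Lambda_{k+1}>\Lambda_k$.
- If $r_{k+1}\geqslant0.55n$, then $E_{k+1}=\Lambda_{k+2}$, and $\ell(x,w_{k+2})\geqslant n$ by (8).
- Otherwise, $u(r_{k+1})\geqslant0.45bn$ and $s_{k+1}\geqslant0.55n$.

The mirror claim holds for $j\leqslant k-1$. Applying both claims at $k$ gives (b). Applying the first at $k+1$ and the second at $k$ gives (a). ∎

**Smoothness.** Suppose that $V(x)=E_k(x)<0.77bn$. If $0.44n\leqslant r_k\leqslant0.56n$, then $s_k\leqslant0.34n$. Otherwise, $\ell(x,w_j)\leqslant0.78n$ for some $j\in\{k,k+1\}$. In that case, either $s_{j-1}$ or $s_j$ is at most $0.34n$, or $x$ differs from $w_j$ in fewer than $0.44n$ coordinates of each of $D_{j-1}$ and $D_j$.

In all cases, Lemma 5 shows that $V$ equals a single $E_j$ or $\Lambda_j$ within distance $2$ of $x$. These functions have first differences at most $b$ and mixed second differences $O(b/n)$. On a two-dimensional face containing no such $x$, the function $E$ is constant. Since $\chi'$ is $O(1/(bn))$-Lipschitz, we obtain $\beta_1\leqslant b/2$ and $d\beta_2=O(b)$.

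**Comparison chains.** Let $X$, $X^k$ and $Y^k$ be the sampler for the energies $E$, $E_k$ and $\Lambda_k$, driven by the same uniform variables. The chain $X^k$ is the product of cell $k$ and of independent spins outside $D_k$. By (1), each of these spins differs from $w_k$ with stationary odds $e^{-b}(1+O(h))$. With Lemma 3, the invariant law $\mu_k$ of $X^k$ satisfies
$$e^{-Cn}\leqslant\mu_k(x)\,e^{E_k(x)}\leqslant e^{Cn}.$$

Let $\alpha_k^+$ be the probability that $X^k$, started at $w_k$, visits $w_{k+1}$ before returning. Define $\alpha_k^-$ in the opposite direction. Then $\alpha_k^+=e^{F_k}\alpha_k^-$.

Each single flip has probability at least $e^{-Cn}$. Every $x$ is joined to $\{w_k,w_{k+1}\}$ by a path on which $E_k\leqslant E_k(x)+1$. Lemma 2 therefore gives
$$\alpha_k^+\geqslant e^{-0.46bn-Cn}.$$
It also shows that $X^k$ visits $\{w_k,w_{k+1}\}$ at a positive time at most $T=\lceil e^{Cn}\rceil$, except with probability $e^{-n^2}$.

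**The trace on the track.** Start all chains at $w_k$, and observe them after each stage up to iteration $T$. Call a coordinate an *error* if $Y^k$ differs from $w_k$ there. The coordinates of $Y^k$ are independent processes, and at any given time each is an error with probability at most $2e^{-b}$. We exclude the following events:

- there are at least $0.69n$ errors at some time;
- for some $j\in\{k-1,k\}$, there are at least $0.44n$ errors in $D_j$ at some time, and at least $0.25n$ errors outside $D_j$ at some time.

By a union bound, their total probability is at most $e^{-0.69bn+Cn}$. Outside these events, Lemma 5 leaves three possibilities up to time $T$:

- Both $D_{k-1}$ and $D_k$ keep fewer than $0.44n$ errors. Then $X=X^{k-1}=X^k=Y^k$.
- The set $D_k$ reaches $0.44n$ errors. The chain $X^k$ agrees with $Y^k$ outside $D_k$, so $s_k(X^k)<0.25n$ throughout. At such points and their neighbors, $E=E_k$, so $X=X^k$. Also $X^{k-1}=Y^k$, which does not visit $w_{k-1}$.
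- The set $D_{k-1}$ reaches $0.44n$ errors, which is symmetric.

Let $P^0(w_k,w_{k+1})=\alpha_k^+$ and $P^0(w_{k+1},w_k)=\alpha_k^-$, with $P^0=0$ otherwise. We have shown that the trace of $X$ on $\{w_0,\dots,w_N\}$ satisfies the hypothesis of Lemma 1, with
$$\epsilon=0,\qquad\lambda=e^{-0.69bn+Cn},\qquad\pi(w_k)=e^{F_0+\dots+F_{k-1}}.$$

**Conclusion.** By (9), $\pi(w_j)\geqslant e^{-2n}\pi(w_k)$ for $j\geqslant k$. We apply Lemma 1 to the path from $w_k$ to $w_N$. For $k\leqslant N-2^{3n/4}$, it gives
$$\hat p(w_k)\leqslant2e^{2n-\Delta\lfloor(N-k)/3\rfloor}+e^{-0.23bn+Cn}\leqslant2e^{-0.23bn+Cn}.$$

Let $S_j$ be the sphere of radius $j\leqslant0.4n$ around $w_k$, where $E=\Lambda_k$. The flux out of $S_j$ is at most $2dh\,g(b)\,\hat p(S_j)$. The flux from $S_{j+1}$ into $S_j$ is at least $\frac12(j+1)h\,g(b)\,\hat p(S_{j+1})$. Hence the ball of radius $0.4n$ around $w_k$ has mass at most $e^{4d}\hat p(w_k)$.

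Let $A$ be the union of the balls of radius $0.1n$ around the points $w_k$ with $k\leqslant N-2^{3n/4}$. For $b$ large, the bounds above show that the $0.3n$-neighborhood of $A$ has $\hat p$-mass at most $e^{-n}$.

Under $p_d$, the $N+1$ balls of radius $0.1n$ are disjoint and have equal masses up to a factor $e^{2/n}$. Outside them, $E\geqslant0.1bn-1$. Therefore $p_d(A)\geqslant1-O(2^{-n/4})$. This gives the total variation bound, and $\mathcal W(\hat p,p_d)\geqslant0.29n$. ∎
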